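\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\TU}{\textsf{TimeUp}}
\newcommand{\sg}{\operatorname{sg}}
\newcommand{\xhdr}[1]{\medskip\noindent{\bf #1}}

\title{When Should You Accept a Request:\\ Constant Regret for Online Upgrading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the online upgrading model of Jaillet, Podimata, Vakhutinsky and Zhou. A supplier holds $n$ ordered resources, accepts or rejects requests over $T$ periods, and may offer each accepted requester the next better resource for a fee. The best regret bound stated for this model is $O(n\log T)$.

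For smooth, strongly concave upgrade revenue, we give an algorithm with regret $O(1)$ against the optimal dynamic policy, for every fixed $n$ and almost every vector of capacities per period. With two resources, the guarantee also covers degenerate capacities, unless premium capacity equals expected premium demand. The new ingredient is the timing of acceptances: an explicit index decides whether a rationed type should be served early or late. Accepting it at an even pace can lose $\Theta(\log T)$, and serving all requests first-come first-served can lose $\Omega(\sqrt T)$. We also determine the loss of the optimal policy against the hindsight benchmark. It is $\rho^*\log T+O(1)$ at almost every capacity, with an explicit $\rho^*$, and $\Theta(\log^2T)$ in the worst case.
\end{abstract}

\section{Introduction}

A hotel with several classes of rooms makes two decisions for each booking request: whether to take it, and what to charge for a move to the next class. The two decisions interact. An upgrade earns a fee and frees a cheaper room, but it uses a room that a later guest might have bought at full price.

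\citet{JPVZ} introduced a model of this problem. They stated regret bounds of $O(\log T)$ for two resource types and $O(n\log T)$ for $n$ types. Their algorithms adjust the fee in every period, and accept requests as long as the requested resource is in stock.

Suppose that only some requests of one type can be served. A deterministic model says how many to accept, but it is indifferent to when they are accepted. The stochastic problem is not indifferent. A request accepted late is priced with better knowledge of premium demand. A request accepted early leaves more time to correct for its random response to the offer. We show that resolving this tradeoff gives bounded regret.

\subsection{Our Contributions and Techniques}

\xhdr{Constant Regret.} Our algorithm, \TU{} (for ``timed upgrading''), solves one concave program with $2n-1$ variables per period. The exact dynamic program has order $T^{n+1}$ states.

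\begin{theorem}[Informal]
Let the capacities be $bT$. For every $n$ and every $b$ outside a closed set of measure zero, \TU{} has regret $O(1)$. For $n=2$, it has regret $O(1)$ for every positive $b$ whose premium capacity differs from the expected premium demand.
\end{theorem}

The formal statements are Theorems~\ref{thm:two} and~\ref{thm:many}. For two types, the second claim covers every positive $b$ that satisfies the standing assumption of \citet{JPVZ} that premium capacity exceeds expected premium demand.

\xhdr{The Gap to Hindsight.} \citet{JPVZ} analyze regret through a ``hybrid'' program that knows the arrival counts. We show that this benchmark exceeds the optimal revenue by $\rho^*\log T+O(1)$ for almost every $b$, and we give a formula for $\rho^*$. Over all capacities the largest gap has order $\log^2T$, and \TU{} attains this order (Theorem~\ref{thm:worst}). We also find that the logarithmic bound stated for their algorithm does not hold in general: \textsf{DynUp-2} has regret $\Omega(\sqrt T)$ on a nondegenerate instance with linear upgrade demand (Proposition~\ref{prop:other}).

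\xhdr{Techniques.} Since the hindsight gap is unbounded, we compute the logarithmic term of the optimal revenue exactly. We split the resources into chains joined by upgrades. A chain contains at most one rationed type. If that type is accepted with probability $\alpha$ per period, it causes a loss of about $(\beta+\sigma\alpha)/(2N)$. Here $N$ measures the remaining ability to absorb noise, and it falls at speed $\nu+\gamma\alpha$. The loss per unit of $\log N$ is thus a ratio of affine functions of $\alpha$, and it is smallest at an endpoint. That endpoint gives the timing rule.

\xhdr{Scope.} Our constants depend on $n$, on the demand model and on $b$. On the exceptional set of capacities we prove only $O(\log^2T)$ regret.

\subsection{Related Work}

\xhdr{Price-based Revenue Management.} Static fluid prices lose $O(\sqrt T)$ \citep{GvR}, and re-solving reduces this to $O(\log T)$ \citep{Jasin}. We use the martingale property of re-solving from the latter paper and from \citet{JK}. \citet{WW} proved, under nondegeneracy, that re-solving is within $O(1)$ of the optimal policy although the fluid gap is logarithmic. We follow them in comparing directly with the optimal policy. Their revenue function is strongly concave. Ours is linear in the number of acceptances at a fixed fee, and ordinary re-solving then fails to have bounded regret (Proposition~\ref{prop:other}).

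\xhdr{Quantity-based and Choice-based Models.} With finitely many types and deterministic consumption, bounded regret against hindsight is possible \citep{BW,VB}. Our one-period loss is the compensated coupling of \citet{VB} and \citet{VBG}, and our $t^{3/4}$ buffers resemble the thresholds of \citet{BW}. \citet{LWZ} obtain bounded regret at all capacities under multinomial logit choice, by breaking ties among optimal solutions of a linear program. They too use variance to separate plans of equal fluid value. In our problem the fluid solution is unique, the ties are among its schedules, and the effect has order $\log T$.

For continuous rewards, \citet{BKK} and \citet{JMZ} obtain $O(\log^2T)$ bounds by rounding decisions near a boundary, a device that we borrow. \citet{Zhang} proved that this order is tight for the multi-secretary problem with a gap in the support. Theorem~\ref{thm:worst} is the analogue of these results for upgrading.

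\xhdr{Upgrading Models.} \citet{SZ} and \citet{YCZ} study free upgrades, and \citet{GS} also consider static upselling. The model with dynamic fees is due to \citet{JPVZ}. We know of no later regret bound for it.

\section{Model}

There are $n\ge2$ resources with prices $0<r_1<\dots<r_n$ and initial inventory $c\in\mathbb Z_+^n$. Periods are numbered backward, $t=T,\dots,1$, and $c^t$ is the inventory when $t$ periods remain. In each period, independently, a request of type $i$ arrives with probability $\lambda_i>0$, and no request arrives with probability $\lambda_0>0$. We write $\lambda=(\lambda_1,\dots,\lambda_n)$.

The supplier rejects the request or accepts it at an \emph{upgrade rate} $u\in[0,1]$, by quoting the fee $p_i(u)$. With probability $u$ the requester takes resource $i+1$ and pays $r_i+p_i(u)$. Otherwise the requester takes resource $i$ and pays $r_i$. A rate $u>0$ requires a unit of resource $i+1$, and a rate $u<1$ requires a unit of resource $i$. Type $n$ has only the rate $0$.

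Let $V_T^\pi(c)$ be the expected revenue of a policy $\pi$, and let $V_T(c)=\max_\pi V_T^\pi(c)$. This is the value of the dynamic program of \citet{JPVZ}, and a deterministic Markov policy attains it from every state. The \emph{regret} of $\pi$ is $V_T(c)-V_T^\pi(c)$.

\subsection{Model Assumptions and Notations}

Each $p_i$ is continuous and decreasing, with $p_i(0)\le r_{i+1}-r_i$ and $p_i(1)=0$. The upgrade revenue $R_i(u)=up_i(u)$ is $C^3$ on $[0,1]$ with $R_i''<0$. Linear demand is an example. \citet{JPVZ} state only quasi-concavity, although their proofs also use concavity, second derivatives and rates ranging over $[0,1]$. We set $R_n=0$.

We write $A_i(u)=(1-u)e_i+ue_{i+1}$ for expected consumption, $D$ for the consumption vector of a period, and $\Delta$ for the change over one period. The \emph{drift} of a quantity is its conditional expected change. The letters $C$ and $\kappa$ denote large and small positive constants that do not depend on $t$ or $T$. We take $T\ge2$.

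\section{Algorithm for Two Types of Resources}\label{sec:two}

We state the benchmark and the algorithm for general $n$, since Section~\ref{sec:many} uses them too.

\subsection{Benchmark Revenue Upper Bound}

Suppose that $x_i$ requests of type $i$ keep their resource and $z_i$ are upgraded. Put $y_i=x_i+z_i$ and $F_i(x_i,z_i)=y_i\,(r_i+R_i(z_i/y_i))$. The function $F_i$ is concave and homogeneous. At the rate $v=z_i/y_i$,
\[
\partial_xF_i=r_i+R_i(v)-vR_i'(v),\qquad \partial_zF_i=r_i+R_i(v)+(1-v)R_i'(v).
\]
Both derivatives are at least $r_i$. For $i<n$, the second is strictly decreasing in $v$ and at most $r_{i+1}$. For demands $\Lambda\in\mathbb R_+^n$, and with $z_0=z_n=0$, define
\[
\Phi(c,\Lambda)=\max_{x,z\ge0}\Big\{\sum_iF_i(x_i,z_i):\ x_i+z_i\le\Lambda_i,\ \ x_i+z_{i-1}\le c_i\ \text{ for all } i\Big\}.
\]
We call a maximizer a \emph{plan}. For $n=2$ and $\Lambda_2\le c_2$, this is the hybrid program of \citet{JPVZ} in variables that make it concave. Let $\Lambda^t$ count the requests in periods $t,\dots,1$. The \emph{hindsight benchmark} is $W_T(c)=\E\,\Phi(c,\Lambda^T)$.

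Lagrangian duality gives
\begin{equation}\label{eq:dual}
\Phi(c,\Lambda)=\min_{\mu\ge0}\Big\{\mu\cdot c+\sum_i\Lambda_ih_i(\mu)^+\Big\},\qquad
h_i(\mu)=\max_u\{r_i+R_i(u)-\mu\cdot A_i(u)\}.
\end{equation}
A feasible $(x,z)$ and a multiplier $\mu\ge0$ are optimal exactly when $\mu_j=0$ at every slack resource, $y_i=\Lambda_i$ if $h_i>0$, $y_i=0$ if $h_i<0$, and $z_i/y_i$ attains $h_i$ if $y_i>0$. We write $H(\mu)=\sum_i\lambda_ih_i(\mu)^+$.

Let $\|\Lambda\|$ be the maximum of $|\sum_{j\in I}\Lambda_j|$ over intervals $I$, and let $\delta_t=\|\Lambda^t-\lambda t\|$. Hoeffding's inequality gives $\PP(\delta_t>s)\le Ce^{-2s^2/t}$.

\begin{lemma}\label{lem:plan}
The plan is unique. If $y_i<\Lambda_i$, then $z_{i-1}=0$ and $x_i=c_i$. Replacing $\Lambda$ by $\Lambda'$ changes each of $x_i,y_i,z_i$ by at most $3\|\Lambda-\Lambda'\|$.
\end{lemma}

Define the \emph{one-period loss}
\[
\ell_t=\Phi(c^t,\Lambda^t)-\E\big[\text{revenue in period }t+\Phi(c^{t-1},\Lambda^{t-1})\big],
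\]
where the expectation is only over the response to the offer. Telescoping gives $W_T-V_T^\pi=\sum_t\E\ell_t$. We call the plan for $\Phi(c^t,\Lambda^t)$ the \emph{hindsight plan}.

\begin{lemma}\label{lem:loss}
Let a request of type $i$ arrive. Let $(x,z)$ be the hindsight plan, $\mu$ any optimal multiplier for it, and $\tilde v=z_i/y_i$.
\begin{enumerate}
\item[(a)] Rejection gives $\ell_t\ge h_i(\mu)^+$. Acceptance at rate $u$ gives $\ell_t\ge h_i(\mu)^+-[r_i+R_i(u)-\mu\cdot A_i(u)]\ge0$. If $y_i>0$, this bound is at least $\kappa(u-\tilde v)^2$.
\item[(b)] Rejection gives $\ell_t=0$ if $y_i\le\Lambda_i^t-1$. Accepting type $n$ whenever possible gives $\ell_t=0$.
\item[(c)] Suppose $y_i\ge2$, that $x_i\ge1$ unless $u=1$, and that $z_i\ge1$ unless $u=0$. With $I\sim\mathrm{Bernoulli}(u)$, acceptance at rate $u$ gives
\begin{equation}\label{eq:loss}
\ell_t\le y_iR_i(\tilde v)-R_i(u)-(y_i-1)\,\E R_i\Big(\frac{z_i-I}{y_i-1}\Big)\le C\Big((u-\tilde v)^2+\frac1{y_i}\Big).
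\end{equation}
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:bench}. Part (a) and Jensen's inequality give $V_T(c)\le W_T(c)\le\Phi(c,\lambda T)$.

\subsection{Algorithm Description and Regret Analysis}

The algorithm labels each type $i<n$ as \emph{late} or \emph{early}. For two types, type 1 is always late.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm \TU.} When a request of type $i$ arrives with $t$ periods remaining:
\begin{enumerate}
\item If $i=n$, accept exactly when $c_n^t\ge1$.
\item Otherwise compute the plan $(\hat x,\hat z)$ for $\Phi(c^t,\lambda t)$. Accept a late type exactly when $\hat y_i>(\lambda_it-t^{3/4})^+$. Accept an early type exactly when $\hat y_i>t^{3/4}$.
\item On acceptance, use the rate $\hat z_i/\hat y_i$ if $\min\{\hat x_i,\hat z_i\}>7\sqrt{t\log t}$. Otherwise use the rate $0$ if $\hat z_i\le\hat x_i$, and the rate $1$ if $\hat z_i>\hat x_i$.
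\end{enumerate}
\end{minipage}}
\end{center}

The action is feasible, because every possible outcome uses a resource that the plan also uses. For $n=2$ the plan has a closed form. Let $s=(c_2^t-\lambda_2t)^+$, and let $v^*$ maximize $R_1$. Then $\hat y_1=\min\{\lambda_1t,\,c_1^t+s\}$. The rate is $s/(c_1^t+s)$ if $c_1^t+s<\lambda_1t$. Otherwise it is the projection of $v^*$ onto $[1-c_1^t/(\lambda_1t),\ s/(\lambda_1t)]$. Apart from rounding, these are the rates of \textsf{DynUp-2}. The improvement comes from the acceptance rule.

\begin{theorem}\label{thm:two}
Let $n=2$, and let $b\in(0,\infty)^2$ satisfy $b_2\ne\lambda_2$. There is a constant $C$ such that \TU{} has regret at most $C$ for all $T$ and all $c$ with $\|c-bT\|_\infty\le1$.
\end{theorem}

The proof is in Appendix~\ref{app:two} and builds on Section~\ref{sec:many}. Two degenerate situations need extra work. When total capacity equals total expected demand, the coefficient of $\log T$ depends on the sign of the realized surplus. We show that the optimal policy and \TU{} face the same sign, up to summable errors. When the rate $v^*$ exactly exhausts a resource, we show that the inventory leaves this boundary at bounded expected cost.

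The next guarantee holds for every $n$ and every inventory. It is proved in Appendix~\ref{app:bench}.

\begin{theorem}\label{thm:worst}
With all types late, \TU{} satisfies $W_T(c)-V_T^\pi(c)\le C\log^2T$, where $C$ does not depend on $c$. For $n=2$ and $c=(T,\lceil\lambda_2T+T^{2/3}\rceil)$, we have $W_T(c)-V_T(c)\ge\kappa\log^2T$ for large $T$.
\end{theorem}

Applying the first claim at the state $(c^t,t)$ shows that both the all-late algorithm and the optimal policy satisfy
\begin{equation}\label{eq:tail}
\sum_{s\le t}\E[\ell_s\mid c^t]\le C\log^2t\qquad(t\ge2).
\end{equation}

\section{Algorithm for Multiple Types of Resources}\label{sec:many}

\subsection{Upper Bound on Performance of Any Online Algorithm}

Fix $b\in(0,\infty)^n$ and consider the plan for $\Phi(b,\lambda)$. By Lemma~\ref{lem:plan}, each $y_i$ is positive, so the rates $v_i=z_i/y_i$ are defined. We view each $i<n$ as a \emph{link} between resources $i$ and $i+1$. The rationed types, the slack resources and the active links are
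\[
\cM=\{i:y_i<\lambda_i\},\qquad \cZ=\{j:x_j+z_{j-1}<b_j\},\qquad \cE=\{i:0<v_i<1\}.
\]
Put $\cM_1=\cM\cap\cE$ and $\cM_0=\cM\setminus\cE$. Types in $\cM_0$ have rate $0$.

\begin{definition}
The vector $b$ is \emph{regular} if its optimal multiplier $\mu$ is unique, $\mu_j>0$ for $j\notin\cZ$, $h_i(\mu)>0$ for $i\notin\cM$, and $\mu_{i+1}-\mu_i\notin\{R_i'(0),R_i'(1)\}$ for every link with $\{i,i+1\}\not\subseteq\cM_0$.
\end{definition}

A \emph{chain} is a maximal run $i_0,\dots,i_1$ of active links whose interior resources $i_0+1,\dots,i_1$ lie outside $\cZ$. Its ends are the resources $i_0$ and $i_1+1$. An end is \emph{open} if it lies in $\cZ\cup\cM$, and \emph{closed} otherwise. By Lemma~\ref{lem:plan}, only the lower end of a chain can be rationed.

\begin{lemma}\label{lem:regular}
The regular vectors form an open set of full measure in $(0,\infty)^n$, on which $\cM,\cZ,\cE$ are locally constant. At a regular vector, every chain has an open end, a chain with two open ends has a link outside $\cM$, and every resource touched by no chain lies in $\cZ\cup\cM_0$.
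\end{lemma}

The lemmas of this section are proved in Appendix~\ref{app:many}. From now on $b$ is regular.

\xhdr{The Logarithmic Coefficient.} Consider one period in which types in $\cM$ are rejected and all other types are accepted at the rates $v$. Let $\xi_j$ be the centered indicator that one of the resources $1,\dots,j$ is consumed, with $\xi_0=0$. Put $\omega_i=|R_i''(v_i)|/\lambda_i$. On a chain define $\eta_i=\xi_i-\bar\xi$, where
\[
\bar\xi=\begin{cases}
\xi_{i_1+1}&\text{if the upper end is closed},\\
\xi_{i_0-1}&\text{if the lower end is closed},\\
\sum'\omega_i\xi_i\big/\sum'\omega_i&\text{if both ends are open},
\end{cases}
\]
and $\sum'$ runs over the links of the chain outside $\cM$. Call $a\in\cM_1$ \emph{free} if the upper end of its chain is closed, and \emph{anchored} otherwise. Set
\[
\beta_a=\E\eta_a^2,\qquad \sigma_a=\frac{v_a}{1-v_a},\qquad \gamma_a=\frac1{(1-v_a)^2|R_a''(v_a)|},\qquad
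\nu_a=\begin{cases}0&a\text{ free},\\ 1/\sum'\omega_i&a\text{ anchored}.\end{cases}
\]
Finally, define
\begin{equation}\label{eq:rho}
\rho_0=\frac12\sum_{i\in\cE\setminus\cM}\omega_i\E\eta_i^2,\qquad
\rho_a(\alpha)=\frac{\beta_a+\sigma_a\alpha}{2(\nu_a+\gamma_a\alpha)},\qquad
\rho^*=\rho_0+\sum_{a\in\cM_1}\rho_a^*,
\end{equation}
where $\rho_a^*=\inf_{0<\alpha\le\lambda_a}\rho_a(\alpha)$. The \emph{index rule} is
\begin{equation}\label{eq:index}
\text{$a\in\cM_1$ is early if }\sigma_a\nu_a>\beta_a\gamma_a,\text{ and all other types are late.}
\end{equation}
Thus $\rho_a^*=\rho_a(0)$ for an early type and $\rho_a^*=\rho_a(\lambda_a)$ for a late type. Free types are always late.

Early types do occur. Take $r=(1,5,9)$, $p_i(u)=4(1-u)$, $\lambda_i=1/4$ and $b=(1/16,1/8,1)$. Then $\mu=(2,2,0)$, $(v_1,v_2)=(1/2,3/4)$, and $\rho_1(\alpha)=(15+256\alpha)/(16+256\alpha)$ is increasing.

For use in Appendix~\ref{app:two}, we allow slightly more general initial states than $c=bT$. Fix $\theta>0$. A state $(c,T)$ \emph{matches} $b$ if:
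\begin{itemize}
\item the plan for $\Phi(c,\lambda T)$ has the same sets $\cM,\cZ$ and the same rates $v$ as $b$;
\item $c_a\ge\theta T$ for every $a\in\cM$;
\item each slack in $\cZ$ and each \emph{shortfall} $\lambda_aT-y_a$, $a\in\cM$, is at least $T^{3/5}$, and the shortfall of each early type is at least $\theta T$.
\end{itemize}
All constants below are uniform for fixed $\theta$ and for $b$ in a compact set of regular vectors.

\begin{proposition}\label{prop:upper}
If $(c,T)$ matches $b$, then $V_T(c)\le\Phi(c,\lambda T)-\rho^*\log T+C$.
\end{proposition}

\xhdr{The Reduced Program.} The proof uses a smooth substitute for $\Phi$. At a state $(c,t)$, set $y_i=\lambda_it$ for $i\notin\cM$, $x_a=c_a$ for $a\in\cM$, and $z_i=v_i\lambda_it$ for $i\notin\cE$. Impose
\begin{equation}\label{eq:balance}
z_j-z_{j-1}=\lambda_jt-c_j\qquad(j\notin\cZ\cup\cM),
\end{equation}
and drop the other demand and capacity constraints. On a chain with a closed end, \eqref{eq:balance} makes $z$ linear in $(c,t)$. On a chain with two open ends it leaves one parameter, which we choose to maximize $\sum_iF_i$. Let $\Psi(c,t)$ be the resulting value and $w$ the resulting rates.

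We split $\Psi=\sum_k\Psi_k$ into at most $n$ \emph{pieces}. Each free link $a$ is a piece, with $\Psi_a=F_a(c_a,z_a)$ and \emph{scale} $m_a=c_a$. All other terms form piece $0$, with scale $m_0=t$. Let $w^k$ be the rates in piece $k$, and let $d_k=|w^k-v^k|$. Fix a small $\varepsilon$ and a large $\bar m$. A piece is \emph{live} if $m_k\ge\bar m$, $d_k\le\varepsilon$, and $c_a\le2t$ for each of its anchored links.

\begin{lemma}\label{lem:smooth}
Within one step of a state where piece $k$ is live, $\Psi_k$ is $C^3$ and $w^k$ is $C^2$. Their derivatives of order $j$ are $O(m_k^{1-j})$ and $O(m_k^{-j})$, respectively. The gradient $\nabla\Psi_k$ in $(c,t)$ depends only on $w^k$.

Take each $w^k$ from such a state, possibly a different one for each $k$. Then $\sum_k\nabla\Psi_k=(\mu,H(\mu))$ for a vector $\mu=\mu(w)$ with the following properties: $\mu_j=0$ on $\cZ$ and $\mu_j\ge\kappa$ elsewhere; $h_i(\mu)=0$ on $\cM$ and $h_i(\mu)\ge\kappa$ elsewhere; and $w_i$ attains $h_i(\mu)$.
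\end{lemma}

Describe an action by its rates $u_i$ and the probabilities $\alpha_i\le\lambda_i$ that type $i$ arrives and is accepted. Its \emph{residual} at $\mu=\mu(w)$ is
\begin{equation}\label{eq:res}
g=H(\mu)-\sum_i\alpha_i[r_i+R_i(u_i)-\mu\cdot A_i(u_i)]\ \ge\ \kappa\sum_{i\notin\cM}(\lambda_i-\alpha_i)+\kappa\sum_i\alpha_i(u_i-w_i)^2 .
\end{equation}
For a link $i\notin\cE$ with $\{i,i+1\}\not\subseteq\cM_0$, regularity lets us replace the square by an absolute value. Define
\[
J_k=\nabla\Psi_k\cdot\Delta(c,t)-\Delta\Psi_k,\qquad
N_a=\nu_at+\frac{\gamma_ac_a}{1-v_a},\qquad
L_k=\mathbf 1_{k=0}\,\rho_0\log t+\sum_a\rho_a^*\log N_a .
\]
Here and below, $\sum_a$ runs over the links of $\cM_1$ in piece $k$. On a live piece, $N_a$ has the order of $m_k$.

\begin{lemma}\label{lem:step}
Let piece $k$ be live, and write $m=m_k$ and $d=d_k$. For every action, $|\Delta w^k|\le C/m$ and
\begin{align*}
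\E\Delta w^k&=O(\sqrt g/m+m^{-2}),\qquad \E\Delta N_a=-(\nu_a+\gamma_a\alpha_a)+O(d+\sqrt g),\\
\E J_k&=\mathbf 1_{k=0}\frac{\rho_0}t+\sum_a\frac{\beta_a+\sigma_a\alpha_a}{2N_a}+O\Big(\frac{d+\sqrt g}m+\frac1{m^2}\Big).
\end{align*}
\end{lemma}

Combining the last two estimates gives
\begin{equation}\label{eq:key}
\E[J_k+\Delta L_k]=\sum_a\frac{\beta_a+\sigma_a\alpha_a-2\rho_a^*(\nu_a+\gamma_a\alpha_a)}{2N_a}+O\Big(\frac{d+\sqrt g}m+\frac1{m^2}\Big).
\end{equation}
Each summand is nonnegative. It vanishes when a late type has $\alpha_a=\lambda_a$ or an early type has $\alpha_a=0$.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
We may assume that $T$ is large, so every piece starts live with $d_k=0$. Run the optimal policy. Update $w^k$ until piece $k$ first fails to be live or the horizon ends, and freeze it from then on. Let $\mu^t=\mu(w)$ when $t$ periods remain.

By homogeneity and Lemma~\ref{lem:smooth}, $\mu^t\cdot c^t+tH(\mu^t)$ is the sum of $\Psi_k$ over the unfrozen pieces and of fixed tangent planes over the frozen ones. It starts at $\Phi(c,\lambda T)$. In one period it falls by $\mu^t\cdot D+H(\mu^t)+\sum_{k\text{ unfrozen}}J_k$. Hence
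\begin{equation}\label{eq:ledger}
\Phi(c,\lambda T)-V_T(c)=\E\sum_tg_t+\E\sum_t\sum_{k\text{ unfrozen}}J_k+\E[\mu^0\cdot c^0].
\end{equation}
Put $P_k=\sqrt m\,d^2-K/\sqrt m$. We claim that, if $K$ and then $\bar m$ are large enough, every live piece satisfies
\begin{equation}\label{eq:super}
\E[J_k+\Delta L_k-\Delta P_k]\ge-g/n.
\end{equation}
The policy is deterministic, so $\alpha_a\in\{0,\lambda_a\}$.

\emph{Case 1: $k=0$, or $k$ is a free link $a$ with $\alpha_a=\lambda_a$.} Here $\E\Delta m\le-\kappa+C\sqrt g$. Taylor expansion and Lemma~\ref{lem:step} give
\[
-\E\Delta P_k\ge\frac{\kappa d^2}{\sqrt m}+\frac{\kappa K-C}{m^{3/2}}-C\sqrt g\Big(\frac d{\sqrt m}+\frac K{m^{3/2}}\Big)-\frac{CK}{m^{5/2}}.
\]
Add \eqref{eq:key}. Its error $Cd/m$ is at most $\kappa d^2/(2\sqrt m)+Cm^{-3/2}$. The terms containing $\sqrt g$ total at most $g/n+C(d^2/m+m^{-2}+K^2m^{-3})$. The two positive terms cover everything except $g/n$, which proves \eqref{eq:super}.

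\emph{Case 2: $k$ is a free link $a$ with $\alpha_a=0$.} By \eqref{eq:balance}, $z_a$ equals $c_{a+1}+\dots+c_{i_1+1}$ minus a multiple of $t$. So $\Delta c_a=0$ and $\Delta z_a=\eta_a$, unless a type outside $\cM$ is rejected or one of the inactive links $a-1$, $i_1+1$ departs from its planned outcome. By \eqref{eq:res} and the sentence after it, this exception has probability at most $Cg$. The function $F_a$ is concave, with curvature of order $1/m$ in $z_a$, and $\E\eta_a=0$. Therefore
\[
\E J_k\ge\frac{\kappa\beta_a-Cg}m,\qquad \E\Delta L_k\ge-\frac{Cg}m,\qquad
\E\Delta P_k\le\frac{C\beta_a}{m^{3/2}}+Cg\Big(\frac1{\sqrt m}+\frac K{m^{3/2}}\Big),
\]
and \eqref{eq:super} follows for large $\bar m$.

It remains to bound $L_k-P_k$ when piece $k$ freezes. At that time $L_k\le C\log(2+m)$. If $m<\bar m$ or $d>\varepsilon$, then $L_k-P_k\le C$. Otherwise some $a\in\cM_1$ in the piece has $c_a>2t$; this includes a free link at $t=0$. At least $m/2$ units of resource $a$ then remain unsold, and $\mu_a^0\ge\kappa$. So in all cases $L_k-P_k\le C+\mu^0\cdot c^0/n$.

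Initially, $\sum_k(L_k-P_k)=\rho^*\log T+O(1)$. Summing \eqref{eq:super} and substituting into \eqref{eq:ledger} completes the proof.
\end{proof}

\subsection{Algorithm Description and Regret Analysis}

For $n$ types, we run \TU{} with the labels that \eqref{eq:index} assigns at $b=c/T$.

\begin{theorem}\label{thm:many}
For every compact set of regular vectors there is a constant $C$ such that, whenever $b=c/T$ lies in that set, \TU{} satisfies
\[
V_T(c)-V_T^\pi(c)\le C,\qquad\text{and}\qquad\big|W_T(c)-V_T(c)-\rho^*\log T\big|\le C .
\]
\end{theorem}

For large $T$ such a state matches $b$. The theorem therefore follows from Proposition~\ref{prop:upper} and the next result.

\begin{proposition}\label{prop:alg}
If $(c,T)$ matches $b$, then \TU{} with the labels of $b$ earns at least $\Phi(c,\lambda T)-\rho^*\log T-C$. Moreover, $W_T(c)\ge\Phi(c,\lambda T)-C$.
\end{proposition}

\begin{proof}
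Follow the solution of the reduced program, and fix a large $t_0$. Let $\tau$ be the first period in which $t\le t_0$, some $d_k$ exceeds $\varepsilon$, a slack in $\cZ$ or a shortfall in $\cM$ is nonpositive, or an early type has $y_a/t>\lambda_a-\theta/2$.

\emph{Behavior before $\tau$.} The reduced solution is feasible and satisfies the optimality conditions with $\mu(w)$, so it is the plan. The algorithm accepts all types outside $\cM$, and rounding changes no rate. Hence $g=0$. No request is upgraded into a resource $a\in\cM$. For late $a$, the inventory $c_a$ falls only when $y_a>\lambda_at-t^{3/4}$, so $c_a\ge\kappa t$ throughout. Thus all pieces are live and all scales have order $t$.

By Lemma~\ref{lem:step}, $w$ has increments $O(1/t)$ and drift $O(t^{-2})$. For $a\in\cM$ it follows that $y_a=c_a/(1-w_a)$ has bounded increments and drift $-\alpha_a+O(1/t)$. Likewise each slack has bounded increments and drift $O(1/t)$. In particular,
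\begin{equation}\label{eq:ydrift}
\E\Delta(y_a/t)=\frac{y_a/t-\alpha_a}{t-1}+O(t^{-2}).
\end{equation}
For a late type, this is at least $\kappa/t$ when $\alpha_a=0$, and at least $-Ct^{-5/4}$ otherwise. For an early type, it is at most $-\kappa/t$ when $\alpha_a=\lambda_a$, and at most $Ct^{-5/4}$ otherwise.

\emph{The stopping time.} Let $t>t_0$. By Azuma's inequality, stopping at $t$ because of $w$ or an early type has probability at most $Ce^{-\kappa t}$. Stopping at $t$ because of a slack has probability at most $Ce^{-\kappa T^{1/5}}$.

A shortfall is at least $s^{3/5}$ at $s=T$ and in every period $s$ with $\alpha_a=0$. In the other periods its drift is $O(1/s)$. We take a union bound over the last period of the first kind. A shortfall then causes stopping at $t$ with probability at most $\sum_{s>t}Ce^{-\kappa s^{1/5}}$. Together these bounds give $\E\tau\le C$.

\emph{The loss.} The ratio $y_a/t$ is bounded up to time $\tau$. Summing \eqref{eq:ydrift} therefore gives
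\[
\E\sum_{t>\tau}\frac1t\,\mathbf 1\{a\text{ is late and }\alpha_a=0,\text{ or }a\text{ is early and }\alpha_a=\lambda_a\}\le C.
\]
This bounds the total contribution of the summands in \eqref{eq:key}. The error terms are summable too, because $\E[d_k\mathbf 1_{t>\tau}]\le C/\sqrt t$. As $|L_k|\le C\log(2+\tau)$ at time $\tau$, we get $\E\sum_{t>\tau}\sum_kJ_k\le\rho^*\log T+C$. Now stop the telescoping in \eqref{eq:ledger} at $\tau$. The remainder is $\Psi(c^\tau,\tau)\le C\tau$, which proves the first claim.

For the second claim, suppose $\delta_T\le\kappa T^{3/5}$. Replace $\lambda T$ by $\Lambda^T$ in the reduced program. On each chain with two open ends, keep $z$ on the first link at its original value. This solution is feasible and affine in $\Lambda^T$. Its value is $\Phi(c,\lambda T)$, plus a linear function of $\Lambda^T-\lambda T$, plus $O(\delta_T^2/T)$. The excluded event has probability at most $Ce^{-\kappa T^{1/5}}$. Taking expectations proves the claim.
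\end{proof}

One policy can have the guarantees of both Theorems~\ref{thm:worst} and~\ref{thm:many}. Simulate the all-late labels and the index labels $T^2$ times each, and keep the labels with the larger average revenue. Each average has standard deviation at most $r_n$, so this choice loses $O(1)$ in expectation.

\section{Comparison with Other Acceptance Rules}

\emph{Proportional re-solving} uses the rates of the current plan and accepts a request of type $i$ with probability $\hat y_i/(\lambda_it)$.

\begin{proposition}\label{prop:other}
Let $n=2$ and $c=bT$.
\begin{enumerate}
\item[(a)] If $b_1>0$, $b_2>\lambda_2$ and $b_1+b_2<\lambda_1+\lambda_2$, proportional re-solving has regret $\Theta(\log T)$.
\item[(b)] Let $r=(1,2)$, $p_1(u)=1-u$, $\lambda=(0.8,0.1)$ and $b=(0.1,0.2)$. Every policy that accepts type 1 whenever resource 1 is in stock has regret $\Omega(\sqrt T)$. This includes \textsf{DynUp-2}.
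\end{enumerate}
\end{proposition}

\begin{proof}
In both parts $b$ is regular, $\cM=\{1\}$, link 1 is free, and $\mu=(\partial_xF_1,\partial_zF_1)$.

(a) Here $\alpha_1=y_1/t$, so $y_1/t$ has drift $O(t^{-2})$ by \eqref{eq:ydrift}. Repeat the proof of Proposition~\ref{prop:alg}, stopping when $t\le t_0$ or when $w$ or $y_1/t$ has moved by a small constant. Again $\E\tau\le C$, and the expected deviations before $\tau$ are $O(t^{-1/2})$. Lemma~\ref{lem:step} gives
\[
\Phi(c,\lambda T)-V_T^\pi=\rho_1(b_1+b_2-\lambda_2)\log T+O(1).
\]
Since $\nu_1=0$ and $\beta_1=\lambda_2(1-\lambda_2)>0$, this coefficient exceeds $\rho^*=\rho_1(\lambda_1)$.

(b) Here $\mu=(5/4,5/4)$. Measure residuals at this fixed $\mu$. Then $\Phi(c,\lambda T)-V_T^\pi=\E\sum_tg_t+\E[\mu\cdot c^0]$, and every request contributes a nonnegative amount. A free upgrade contributes $1/4$, a rejected type 2 request $3/4$, and an unsold unit $5/4$.

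With probability tending to one, more than $0.3T$ requests of type 1 arrive in the first half of the horizon, so $c_1^{T/2}=0$. From then on only free upgrades are possible, and the three contributions total at least $|c_2^{T/2}-\Lambda_2^{T/2}|/4$. Given the first half, this has expectation at least $\kappa\sqrt T$. Finally, $\Phi(c,\lambda T)-V_T=O(\log T)$ by Proposition~\ref{prop:alg}.
\end{proof}

The analysis of \textsf{DynUp-2} in \citet{JPVZ} applies a single-resource regret bound after resource 1 runs out. That bound compares with a benchmark restarted from the remaining inventory, so it misses the loss in part (b).

\section{Conclusion}

Online upgrading admits bounded regret once acceptances are timed correctly. With two resources, rationed requests should be served as late as possible. With more resources, the index \eqref{eq:index} can call for serving them first.

Two questions remain open. The first is whether a fast algorithm has bounded regret uniformly over all capacities, including the exceptional set. The second is how the best constant grows with $n$.

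\appendix

\section{Supplementary Materials for Section~\ref{sec:two}}\label{app:bench}

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
Suppose $y_i<\Lambda_i$. If resource $i$ had slack, increasing $x_i$ would improve the plan. If $z_{i-1}>0$, then $\partial_zF_{i-1}<r_i$, so moving mass from $z_{i-1}$ to $x_i$ would improve it. This proves the second claim, and it gives $x_i=\min\{\Lambda_i-z_i,c_i\}$ in every plan.

Take plans for $\Lambda$ and $\Lambda'$, and put $\delta=\|\Lambda-\Lambda'\|$. It suffices to prove $z_i-z_i'\le2\delta$; the case $\delta=0$ gives uniqueness. Let $s_j=c_j+z_j-z_{j-1}-\Lambda_j$. Then $s_j^+$ is the slack of resource $j$, and $s_j^-$ is the rejected demand of type $j$.

Suppose $z_i-z_i'>2\delta$. Then $\sum_{j\le i}(s_j-s_j')>0>\sum_{j>i}(s_j-s_j')$. Let $k\le i$ be the largest index with $s_k>s_k'$, and let $l>i$ be the smallest with $s_l<s_l'$. Summing between $j$ and $i$ gives $z_j-z_j'>\delta$ for $k\le j<l$. We record three facts.
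\begin{itemize}
\item Since $z_{l-1}>0$, we have $s_l'>s_l\ge0$.
\item For $k<j<l$, we have $z_{j-1}>0$, so $x_j=\Lambda_j-z_j<c_j$ and hence $x_j<x_j'$. The same conclusion holds for $j=k$ if $s_k>0$.
\item If $s_k\le0$, then $s_k'<0$ and $x_k\le c_k=x_k'$. Also $l>k+1$, since otherwise the primed plan could upgrade rejected demand into a slack resource.
\end{itemize}
In the unprimed plan, move a small mass from $z_j$ to $x_j$ for each $k\le j<l$, except that $x_k$ is left unchanged if $s_k\le0$. Make the opposite change in the primed plan. Both remain feasible.

A link where $x_j$ changes contributes $R_j'(z_j'/y_j')-R_j'(z_j/y_j)>0$ to the derivative of the sum of the objectives, and there is at least one such link. If $s_k\le0$, link $k$ contributes a nonnegative amount, because $\partial_zF_k$ decreases in the rate; for $c_k=0$ it contributes zero. This contradicts optimality.
\end{proof}

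\begin{proof}[Proof of Lemma~\ref{lem:loss}]
By \eqref{eq:dual}, $\Phi(c-D,\Lambda-e_i)\le\Phi(c,\Lambda)-\mu\cdot D-h_i(\mu)^+$. This and strong concavity give (a). If $y_i\le\Lambda_i^t-1$, the plan remains feasible after a rejection. Lemma~\ref{lem:plan} gives $y_n=\min\{\Lambda_n^t,c_n^t\}$, which proves the claim for type $n$. For (c), the plan with $(x_i,z_i)$ replaced by $(x_i-1+I,z_i-I)$ is feasible in the next period. Its rate is $\tilde v+(\tilde v-I)/(y_i-1)$. On expanding $R_i$ at $\tilde v$, the constant and linear terms cancel.
\end{proof}

\begin{lemma}\label{lem:binom}
Fix $q\in(0,1)$ and let $N\sim\mathrm{Bin}(s-1,q)$. There is $\kappa>0$ such that, for large $s$ and all integers $j$ and $0\le k\le\kappa\sqrt{s\log s}$,
\[
\PP(N=j+k)\le s^{-1/4}\,\PP(N\le j)+s^{-3}.
\]
The same holds with $N$ replaced by $-N$.
\end{lemma}

\begin{proof}
If the left side exceeds $s^{-3}$, Hoeffding's inequality puts $j+k$ within $2\sqrt{s\log s}$ of the mean. Within $4\sqrt{s\log s}$ of the mean, consecutive probabilities have ratio $\exp(O(\sqrt{\log s/s}))$. For small $\kappa$, each of $j,j-1,\dots,j-\lfloor\sqrt s\rfloor$ thus has probability at least $s^{-1/4}\PP(N=j+k)$. Add these probabilities.
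\end{proof}

From here on, $\bar\ell_t$ denotes the conditional mean of $\ell_t$ given the history before period $t$.

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
\emph{Upper bound.} Always $\ell_t\le r_nt$, and $\PP(\delta_t>2\sqrt{t\log t})\le Ct^{-8}$. So assume that $t$ is large and $\delta_t\le2\sqrt{t\log t}$. By Lemma~\ref{lem:plan}, the hindsight plan is within $6\sqrt{t\log t}$ of the algorithm's plan in each coordinate.

A rejection of type $i<n$ then has $y_i\le\Lambda_i^t-1$ and costs nothing. An acceptance satisfies the hypotheses of Lemma~\ref{lem:loss}(c), with $y_i\ge\lambda_it/2$ and $|u-\tilde v|\le C\sqrt{\log t/t}$. Hence $\E\ell_t\le C\log t/t$, and we sum over $t$.

\emph{Lower bound.} Run the optimal policy. Resource 1 never binds. Put $\tilde z_t=c_2^t-\Lambda_2^t$ and $w_t=(c_2^t-\lambda_2t)/(\lambda_1t)$. The process $\tilde z$ falls only at upgrades, and then by one.

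When $\tilde z_s\le0$, the multiplier $(0,r_2)$ is optimal, so an offer at rate $u$ has $\ell_s\ge ur_1$. Let $k=\lfloor\kappa\sqrt{t\log t}\rfloor$. By Lemma~\ref{lem:binom} and \eqref{eq:tail}, the probability of an upgrade in some period $s>t$ with $\tilde z_s=k$ is at most
\[
C\sum_{s>t}\big(s^{-1/4}\E\ell_s+s^{-3}\big)\le Ct^{-1/5}.
\]
Let $t_0\le t\le\sqrt T$, with $t_0$ large. With high probability $\tilde z_T\ge k$, and hence $\tilde z_t\ge k$. It follows that $w_t\ge\kappa\sqrt{\log t/t}$ with probability at least $1/2$.

Next, $\Delta w=(\lambda_2+\lambda_1w_t-D_2)/(\lambda_1(t-1))$. Suppose $0\le w_t\le v^*/2$. Then $\tilde z_t\ge0$ with probability at least $\kappa$, whichever type arrives. On that event a rejection costs at least $r_1$, by Lemma~\ref{lem:loss}(a). If both types are accepted, the same lemma gives $\bar\ell_t\ge\kappa(u-w_t)^2-C/t$. In either case, the drift of $w$ is at most $C(\bar\ell_t^{1/2}+t^{-1/2})/t$.

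Apply this bound from the last visit of $w$ to $(-\infty,w_T]$ until it exceeds $v^*/2$ or period $t$ is reached. Doob's inequality bounds the martingale part, and we obtain
\[
\E\min\{w_t^+,v^*/2\}\le CT^{-1/3}+Ct^{-1/2}+C\sum_{s>t}\frac{\sqrt{\E\ell_s}}s .
\]
So the last sum is at least $\kappa\sqrt{\log t/t}$ for $t_0\le t\le\sqrt T$. Hardy's inequality $\sum_t(\sum_{s\ge t}a_s/s)^2\le4\sum_sa_s^2$ now gives $\sum_s\E\ell_s\ge\kappa\log^2T$.
\end{proof}

\section{Supplementary Materials for Section~\ref{sec:many}}\label{app:many}

\begin{proof}[Proof of Lemmas~\ref{lem:regular} and~\ref{lem:smooth}]
\emph{Full measure.} The multiplier is unique wherever the concave function $\Phi(\cdot,\lambda)$ is differentiable, hence almost everywhere. The maximizer $v_i(\mu)$ in \eqref{eq:dual} is Lipschitz, and $\nabla h_i=-A_i(v_i(\mu))$. If $h_i(\mu)=0$, then $\mu_i\ge r_i$ and, for $i<n$, $\mu_{i+1}\ge r_i$. If also $h_{i+1}(\mu)=0$, then $v_i(\mu)=0$, because $R_i(u)<u(r_{i+1}-r_i)$ for $u>0$. So the equations $\mu_j=0$ and $h_i=0$ that hold at a given $\mu$ have gradients with disjoint supports.

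Suppose that one of the strict conditions in the definition of regularity fails. Then $\mu$ satisfies one equation in addition to $\mu_\cZ=0$ and $h_\cM=0$. We check that all these gradients are independent. This is clear unless the extra equation is $\mu_{i+1}-\mu_i=R_i'(0)$ or $R_i'(1)$. In that case, dependence requires both $i$ and $i+1$ to lie in $\cZ\cup\cM_0$. If $i\in\cZ$, the difference is $0$ or $r_{i+1}$, and the equation cannot hold. If $i\in\cM_0$, then $i+1\notin\cZ$, and we are in the exempted case.

Thus $\mu$ lies in one of finitely many $C^1$ manifolds, of dimension $n-|\cZ|-|\cM|-1$. Now $b=\sum_iy_iA_i(v_i(\mu))+\text{slack}$ is a locally Lipschitz function of $\mu$, $y_\cM$ and the slacks in $\cZ$. These are $n-1$ parameters, so such vectors $b$ form a null set.

\emph{Chains.} Let $b$ be regular. Suppose a chain has two closed ends, or a resource outside $\cZ\cup\cM_0$ is touched by no chain. Adding a small constant to the multipliers of these resources preserves all optimality conditions, which contradicts uniqueness. Also, $a\in\cM_1$ implies $\mu_{a+1}>0$, so the single link $a$ cannot form a chain with two open ends.

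\emph{Smoothness.} On a chain with a closed end, $z$ is linear in the state, and smoothness is immediate. On a chain with both ends in $\cZ$, the first-order condition is $\sum'R_i'(w_i)=0$. Its derivative in the free parameter is strictly negative. On a chain starting at an anchored link $a$, substitute $z_a=c_aw_a/(1-w_a)$. The condition becomes
\[
r_a+R_a(w_a)+(1-w_a)R_a'(w_a)+\textstyle\sum'R_i'(w_i)=0.
\]
Its derivative in $w_a$ is at most $-\kappa$, even at $c_a=0$, where this equation defines $w_a$. The implicit function theorem shows that $w^k$ is $C^2$. By the envelope theorem, $\nabla\Psi_k$ is a $C^2$ function of $w^k$ alone. The derivative bounds follow from homogeneity, since the linear forms on which piece $k$ depends, divided by $m_k$, range over a compact set.

\emph{The multiplier.} Define $\mu(w)$ by $\mu_j=0$ on $\cZ$, $\mu_a=\partial_xF_a$ at the rate $w_a$ on $\cM$, and $\mu_{i+1}-\mu_i=R_i'(w_i)$ on $\cE$. By the structure of the chains, these equations determine $\mu(w)$. The first-order conditions make them consistent. The listed properties follow from regularity and continuity. For an exempted link, both multipliers are constant.

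Now take the values $y_i$ and the slacks of the plan at $b$, and change its rates to $w$. This gives a single state with rates $w$. Near that state, the reduced solution is feasible and satisfies the optimality conditions. There $\Psi(c,t)=\Phi(c,\lambda t)$, and \eqref{eq:dual} gives $\sum_k\nabla\Psi_k=(\mu(w),H(\mu(w)))$. The same argument at $w=v$ shows that all vectors near $b$ are regular, with the same sets.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Call an action \emph{conforming} if it uses the rates $w$ and accepts all types outside $\cM$. By \eqref{eq:res}, the law of $D$ is within $C\sqrt g$, in total variation, of its law under the conforming action with the same $\alpha_\cM$. Moving the state along the mean conforming displacement subtracts multiples of $(\alpha_i,\alpha_iw_i)$ from $(y_i,z_i)$. This preserves \eqref{eq:balance} and the rates of piece $k$, so $w^k$ has zero derivative in that direction. Taylor expansion gives the claims on $w^k$. The claim on $N_a$ follows from $\E D_a=\alpha_a(1-w_a)+O(\sqrt g)$.

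For $J_k$, expand $\Psi_k$ to second order. Under a conforming action, the law of the displacement of piece $k$ involves only its own rates. So, at a cost of $O((d+\sqrt g)/m+m^{-2})$, we may assume that the action conforms and that $w=v$, keeping $t$ and each $c_a$, $a\in\cM_1$, fixed. The second-order loss of link $i$ is then
\[
|R_i''(v_i)|\,(\Delta z_i-v_i\Delta y_i)^2/(2y_i),
\]
and the sum of these losses is minimized over any free parameter.

For $i\notin\cM$, put $\zeta_i=\Delta z_i-v_i\Delta y_i$. For $a\in\cM_1$, let $I_a$ indicate an upgrade of type $a$, and put $\zeta_a=\Delta z_a+I_a$ and $X_a=I_a-\sigma_aD_a$. Then
\[
\Delta z_a-v_a\Delta y_a=(1-v_a)(\zeta_a-X_a).
\]
With $\zeta_i=0$ outside $\cE$, equation \eqref{eq:balance} becomes $\zeta_j-\zeta_{j-1}=\xi_j-\xi_{j-1}$. Hence $\zeta_i=\eta_i+\zeta$ along a chain, where $\zeta=0$ if an end is closed and $\zeta$ is free otherwise. The loss of the chain is
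\[
\sum\nolimits'\frac{\omega_i(\eta_i+\zeta)^2}{2t}+\frac{(\eta_a+\zeta-X_a)^2}{2\gamma_ay_a},
\]
where the second term is absent if no link is rationed. When $\zeta$ is free, we have $\sum'\omega_i\eta_i=0$. In both cases the resulting value is
\[
\sum\nolimits'\frac{\omega_i\eta_i^2}{2t}+\frac{(\eta_a-X_a)^2}{2(\nu_at+\gamma_ay_a)} .
\]
For an anchored link, the formula extends to $y_a=0$ by continuity. The last denominator is $2N_a$. The variable $X_a$ vanishes unless type $a$ arrives. On that event it has mean zero and $\eta_a$ is constant. So $\E(\eta_a-X_a)^2=\beta_a+\E X_a^2=\beta_a+\sigma_a\alpha_a$.
\end{proof}

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

Suppose first that $b_2<\lambda_2$. Except with probability $Ce^{-\kappa T}$, premium requests alone keep $c_2^t\le\min\{\lambda_2t,\Lambda_2^t\}$ for all $t$. Both plans then have rate $0$. For large $t$, Lemma~\ref{lem:loss} gives $\ell_t=0$ whenever $\delta_t\le2\sqrt{t\log t}$, so the regret is bounded.

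Now let $b_2>\lambda_2$. Write $R=R_1$ and $v=v_1\in(0,1)$, and put $S(b)=b_1+b_2-\lambda_1-\lambda_2$. If $S(b)<0$, then $b$ is regular, with $\mu=(\partial_xF_1,\partial_zF_1)$ and a free link. If $S(b)>0$ and $v\ne v^*$, then $b$ is regular, with $\mu=(R'(v)^-,R'(v)^+)$. Theorem~\ref{thm:many} covers these cases. Steps 1--4 below treat $S(b)=0$, and Step 5 completes the case $v=v^*$ with $S(b)\ge0$.

Define
\[
S_t=c_1^t+c_2^t-(\lambda_1+\lambda_2)t,\qquad \tilde S_t=c_1^t+c_2^t-\Lambda_1^t-\Lambda_2^t,\qquad w_t=\frac{c_2^t-\lambda_2t}{\lambda_1t}.
\]
The process $\tilde S$ rises by one at each rejection and is otherwise constant. Let $\hat v_t$ be the rate of the plan for $\Phi(c^t,\lambda t)$. Let $\sg$ denote the sign, with $\sg0=+$. With $Q_j$ the indicator of a type $j$ request, set
\[
\rho_\pm(w)=\frac{|R''(w)|}2\Big(w(1-w)+\frac{\operatorname{Var}G_\pm}{\lambda_1}\Big),\qquad
G_-=-(1-w)Q_2,\qquad
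G_+=\begin{cases}-Q_2-wQ_1&v<v^*,\\(1-w)Q_1&v>v^*.\end{cases}
\]
By \eqref{eq:rho}, these are the values of $\rho^*$ at regular vectors with rate $w$ near $v$ and surplus of the given sign. If $v=v^*$, set $\rho_+=0$. Fix a small $\varepsilon$ and a large $t_0$.

\xhdr{Step 1: One period.} Suppose $|S_t|\le t^{3/5}$, $|w_t-v|\le\varepsilon$ and $t>t_0$. Let $q_t$ be the conditional probability that $\sg\tilde S_t\ne\sg S_t$. We claim that any action accepting both types satisfies
\begin{equation}\label{eq:local}
\bar\ell_t\ge\frac{\rho_{\sg S_t}(w_t)}t-C\Big(\frac{\sqrt{q_t}}t+t^{-6/5}\Big).
\end{equation}
We also claim that \TU{} satisfies the matching upper bound, unless $v=v^*$ and $S_t\ge0$. In that excluded case \eqref{eq:local} is trivial.

Only type 1 requests contribute, and we may assume $\delta_t\le t^{3/5}$. Then $\tilde v$ and $\hat v_t$ are within $Ct^{-2/5}$ of $w_t$. If $|u-w_t|$ exceeds a large multiple of $t^{-2/5}$, Lemma~\ref{lem:loss}(a) proves \eqref{eq:local}. So suppose that it does not.

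When the signs agree, the same constraints determine the hindsight plan before and after the request. The first inequality in \eqref{eq:loss} is then an equality. Taylor expansion gives
\[
\ell_t=\frac{|R''(w_t)|}2\Big((u-\tilde v)^2+\frac{w_t(1-w_t)}{\lambda_1t}\Big)+O(t^{-6/5}),\qquad \tilde v=\hat v_t+X+O(t^{-4/5}),
\]
where $\lambda_1tX$ is the centered sum of $G_{\sg S_t}$ over the later periods. Since $\E X^4\le Ct^{-2}$, removing an event of probability $O(q_t)$ changes $\min_{u'}\E(u'-X)^2=\E X^2$ by $O(\sqrt{q_t}/t)$. This proves \eqref{eq:local}.

\TU{} uses $u=\hat v_t$. When the signs disagree, its loss is at most $C(\delta_t^2/t^2+1/t)$ by \eqref{eq:loss}. The Cauchy--Schwarz inequality gives the upper bound.

\xhdr{Step 2: The rate is stable.} Steps 2--4 apply to both \TU{} and the optimal policy. Let $\tau$ be the first period in which a hypothesis of Step 1 fails. The drift of $S_t$ is the conditional probability $\chi_t$ of a rejection, which is either $0$ or at least $\kappa$. Telescoping $S_t/t$ gives
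\begin{equation}\label{eq:rej}
\sum_{s>t}\E[\chi_s\mathbf 1_{s>\tau}]/s\le Ct^{-2/5}.
\end{equation}
If both types are accepted, the drift of $w_t$ is $(w_t-u)/(t-1)$. Lemma~\ref{lem:loss}(a) gives $|u-w_t|\le C(t^{-2/5}+\bar\ell_t^{1/2})$. Summing \eqref{eq:tail} over dyadic blocks gives $\sum_{s>t}\sqrt{\E\ell_s}/s\le Ct^{-1/2}\log t$. Together with \eqref{eq:rej} and the martingale part, we obtain
\begin{equation}\label{eq:stable}
\E|w_{\max\{t,\tau\}}-v|\le Ct^{-2/5}.
\end{equation}

\xhdr{Step 3: The sign is stable.} Let $s>\tau$. If $\tilde S_s\ge0$ and $\delta_s\le s^{3/5}$, then $(R'(\tilde v)^-,R'(\tilde v)^+)$ is an optimal hindsight multiplier. It has $h_1,h_2\ge r_1$, so a rejection costs at least $r_1$. By Lemma~\ref{lem:binom} and \eqref{eq:tail}, for each integer $0\le k\le\kappa\sqrt{t\log t}$,
\begin{equation}\label{eq:cross}
\PP\big(\text{a rejection occurs at some }s>\max\{t,\tau\}\text{ with }\tilde S_s=-k-1\big)\le Ct^{-1/5}.
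\end{equation}
Take $k=\lfloor\sqrt t\min\{(T/t)^{1/4},\kappa\sqrt{\log t}\}\rfloor$. Since $\lambda_0>0$, we have $\PP(|\tilde S_T|\le k)\le C(k+1)/\sqrt T$. Also $\PP(|S_t-\tilde S_t|>k)\le2e^{-2k^2/t}$. Hence
\begin{equation}\label{eq:sign}
\PP\big(t>\tau,\text{ and }S_t,\tilde S_t,\tilde S_T\text{ do not all have the same sign}\big)\le C\big((t/T)^\kappa+t^{-\kappa}\big).
\end{equation}
Similarly, \eqref{eq:cross} with $k=0$ and Hoeffding's inequality give
\begin{equation}\label{eq:signend}
\PP\big(\tau\ge t,\ |S_\tau|>\tau^{3/5},\ \sg S_\tau\ne\sg\tilde S_T\big)\le Ct^{-1/5}.
\end{equation}

\xhdr{Step 4: Summation.} Put $\varrho=\rho_{\sg\tilde S_T}(v)$. This random variable does not depend on the policy. By \eqref{eq:local}--\eqref{eq:stable} and \eqref{eq:sign}, the periods $t>\tau$ contribute at least $\E[\varrho\log(T/\tau)]-C$ to the loss of the optimal policy. If $v\ne v^*$, they contribute at most $\E[\varrho\log(T/\tau)]+C$ to the loss of \TU.

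Suppose that only the condition on $S$ fails at $\tau$. Then $(c^\tau,\tau)$ matches a regular vector with rate $\hat v_\tau$, taken from a fixed compact family. By Propositions~\ref{prop:upper} and~\ref{prop:alg}, the remaining loss of either policy is $\rho_{\sg S_\tau}(\hat v_\tau)\log\tau+O(1)$. The one exception is $v=v^*$ with $S_\tau>0$, where we use only that the loss is nonnegative. At any other exit, the remaining loss lies between $0$ and $C\log^2\tau$.

Summing \eqref{eq:stable} over dyadic $t$ gives $\E[|w_\tau-v|\log^2\tau]\le C$. With \eqref{eq:signend}, this lets us replace all the terminal terms by $\varrho\log\tau$ at bounded expected cost. Therefore
\begin{equation}\label{eq:final}
W_T-V_T\ge\E[\varrho]\log T-C,\qquad W_T-V_T^\pi\le\E[\varrho]\log T+C,
\end{equation}
where the second inequality is so far proved for $v\ne v^*$.

\xhdr{Step 5: The case $v=v^*$ with $S(b)\ge0$.} If $S(b)>0$, then $\E\varrho$ is exponentially small, so the first inequality in \eqref{eq:final} is trivial. It remains to prove the second. Define the shortages at the rate $v^*$:
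\[
B_1=(1-v^*)\lambda_1t-c_1^t,\qquad B_2=(v^*\lambda_1+\lambda_2)t-c_2^t .
\]
They satisfy $B_1+B_2=-S_t$, and initially $B_j\le C$. Now let $\tau$ be the first period with $S_t<-t^{3/5}$, $\max_jB_j>\varepsilon\lambda_1t$, or $t\le t_0$. Before $\tau$, the algorithm accepts every request and offers the rate $\hat v_t$. So $S_t$ is a centered random walk and $\tilde S_t$ is constant. In particular, \eqref{eq:sign} and \eqref{eq:signend} hold.

By the closed form of $\hat v_t$, the drift of $B_j/t$ is at most $S_t^-/(t(t-1))$. So, for $t\ge\tau$,
\begin{equation}\label{eq:short}
\frac{B_j}t\le\frac CT+M_{j,t}+\sum_{s>t}\frac{S_s^-}{s(s-1)},
\end{equation}
where $M_j$ is a martingale with increments $O(1/s)$. Thus stopping at $t$ because of a shortage has probability at most $Ce^{-\kappa t}$, and the stopped process satisfies $\E[B_j^+/t]\le Ct^{-2/5}$. When $S_t<0$, we have $|w_t-v^*|\le\max_jB_j^+/(\lambda_1t)$. As in Step 4, the periods $t>\tau$ with $S_t<0$ and the periods $t\le\tau$ together contribute at most $\E[\varrho]\log T+C$.

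We finish by showing that the periods $t>\tau$ with $S_t\ge0$ contribute $O(1)$. Write $\bar B_j=B_j/\sqrt t$ and $\bar S=S_t/\sqrt t$. In such a period, $\ell_t\le C(\delta_t^2/t^2+1/t)$ when $\delta_t\le\kappa t$. Moreover $\ell_t=0$ if both $B_j\le-2\delta_t-1$, since then no capacity binds in either plan. Hence
\[
\bar\ell_t\le \frac{C\,U_t}t+Ct^{-3},\qquad\text{where } U_t=\sum_{j=1}^2\frac1{1+\bar B_j^-}.
\]
Define $\psi$ by $\psi(-\infty)=0$ and
\[
\psi'(x)=\begin{cases}(1+(x+2)^2)^{-1}&x\le-2,\\(1+(x+2)^2)^{-1/2}&x\ge-2.\end{cases}
\]
We have $\psi''\le\psi'$ for $x\le-2$, and $\psi''<0$ for $x>-2$. So, for $\varsigma$ in any compact subset of $(0,1]$,
\[
-|x|\psi'(x)+\varsigma\,\psi''(x)\le-\frac{\kappa}{1+x^-}.
\]
When $S_t\ge0$, the closed form gives $\E\Delta B_j=(B_{3-j}^+-B_j^+)/t$. The second moment $\varsigma_j=\E(\Delta B_j)^2$ lies in $[\kappa,1]$. Since $\psi''$ is Lipschitz and $|x|\psi'$ and $x^2|\psi''|$ are bounded, Taylor expansion gives
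\[
\E\Delta\psi(\bar B_j)=\frac{-|\bar B_j|\psi'(\bar B_j)+\varsigma_j\psi''(\bar B_j)+2\bar B_{3-j}^+\psi'(\bar B_j)}{2t}+O(t^{-3/2}).
\]
Fix a large $K$, and suppose $\bar S\ge K$. The last term in the numerator is nonzero only if $\bar B_{3-j}>0$. In that case $\bar B_j\le-K-\bar B_{3-j}$, so the term is at most $C/K$, while $U_t\ge1$. Thus $\psi(\bar B_1)+\psi(\bar B_2)$ has drift at most $-\kappa U_t/t+Ct^{-3/2}$.

Let $\phi$ be a smooth nondecreasing function that equals $0$ below $K+1$ and $1$ above $K+2$. Put $\Gamma_t=\phi(\bar S)\,(\psi(\bar B_1)+\psi(\bar B_2))$. Then $\Gamma_t\ge0$, $\Gamma_T\le C$, and, for $t>\tau$,
\[
\E\Delta\Gamma\le-\frac{\kappa U_t}t\,\mathbf 1\{\bar S\ge K+3\}+\frac Ct\,(1+\bar B_1^++\bar B_2^+)\,\mathbf 1\{0\le\bar S<K+3\}+Ct^{-3/2}.
\]
The event $\{t>\tau,\ 0\le\bar S<K+3\}$ has probability at most $C\sqrt{t/T}$, by the bound on binomial point probabilities. On this event $S_s^-\le|S_s-S_t|$, so \eqref{eq:short} bounds the second moment of $\bar B_j^+$, restricted to the event, by $C$. By Cauchy--Schwarz, the middle term has expectation at most $C(t/T)^{1/4}/t$, which is summable.

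Telescoping $\Gamma$ now bounds the total expected loss of the periods with $\bar S\ge K+3$. The periods with $0\le\bar S<K+3$ cost at most $\sum_tC\sqrt{t/T}/t\le C$. This proves \eqref{eq:final} in all remaining cases. Subtracting its two inequalities proves the theorem. \qed

\end{document}
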